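# COUNTING OVER SLIDING WINDOWS WITH A CAUTIOUS COUNTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datar, Gionis, Indyk, and Motwani showed that the number of 1's among the last $N$ elements of a bit stream can be maintained with relative error $\epsilon$ in $O(\frac1\epsilon\log^2N)$ bits, and they gave a matching lower bound. We give a simpler proof of this result. Our algorithm, for a fixed window size $N$, is an ordinary counter. It goes up with every arriving 1, and it goes down at every step unless one table lookup confirms that the oldest 1 it counts is still in the window. There are no buckets, merges, or linked lists, and the analysis rests on a single invariant. The space and time bounds are at least as good as the original ones, including the constants in the number of stored timestamps. We also give a short proof that relative error less than $1/k$, for integers $2\le k<N$, requires $\frac k{16}\log^2\frac Nk$ bits. This bound holds for deterministic algorithms, for Las Vegas algorithms, and for Monte Carlo algorithms that are accurate throughout the stream with probability greater than $1/2$.

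**Key words.** data streams, sliding windows, approximate counting, space lower bounds

**AMS subject classifications.** 68P05, 68Q17, 68W25

## 1. Introduction.

Many computations on a data stream concern only its recent past. The most elementary one is to count the 1's among the last $N$ bits. Datar, Gionis, Indyk, and Motwani [6] determined the memory needed to do this approximately, and their solution has become a standard component of sliding window algorithms.

They begin by explaining why a plain counter fails: when an element leaves the window, we no longer know whether it was a 1, so we do not know whether to decrement. We show that the plain counter works after all, under the rule *when in doubt, decrement*. A small table remembers the arrival times of some of the 1's. At each step we look up the oldest 1 still included in the counter, and we give it up unless the table shows that it is still in the window. At most one element expires per step, so the counter never overestimates. It never gives up a 1 that the table vouches for, so it never underestimates by much.

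**1.1. Motivation, model, and related work.** One bit arrives at each time $t=1,2,\dots$. The window size $N$ is fixed. After step $t$, the elements with arrival times $t-N+1,\dots,t$ are *active*, and the earlier ones have *expired*. Memory is measured in bits, and time is measured in arithmetic operations and memory accesses on words of $O(\log N)$ bits. Logarithms are to base 2.

The exponential histogram of [6] groups the 1's into buckets whose sizes are powers of two. Its analysis controls the number of buckets of each size through cascades of merges, and it amortizes the cost of the cascades. Sun and Li [10] refine this structure to improve its accuracy in practice. The smooth histogram of Braverman and Ostrovsky [4] has a short correctness proof and is far more general, but it passes over all of its stored entries at each update, so it does not give the time bounds of [6]. Lee and Ting [8] and Ben Basat et al. [2] save space under weaker accuracy guarantees.

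The closest earlier work is the *deterministic wave* of Gibbons and Tirthapura [7], which has constant worst-case update time. It files the $n$th 1 in a short queue selected by the largest power of two dividing $n$. We take this sampling rule from them, together with the reason that the sample is dense enough (Lemma 1). A wave also stores the rank of each sampled 1 and threads all the queues on a sorted doubly linked list. The list is repaired whenever an entry overflows or expires, and the estimate is read off at its old end. Our contribution is the decrement rule, which makes the stored ranks, the list, and both kinds of deletion unnecessary; we have not found this rule in the literature. What remains is an array whose cells are simply overwritten. Arrays of this kind, addressed by trailing zeros, are used for downsampling streams by Moreno, Zaman, and Dolson [9].

Our lower bound uses known ideas. As in [6], geometrically growing runs of 1's are hidden in the window. Giving each run its own block, so that an estimate answers a comparison, follows the construction of Braverman et al. [3] for distinct elements. We choose the run lengths so as to recover the constant of [6].

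**1.2. Summary of results.** We treat the central problem of [6].

PROBLEM 1 (BASICCOUNTING). *After each element of a bit stream, estimate the number $c$ of active 1's.*

Let $k$ be $1/\epsilon$ rounded up to an even integer, as in [6]. Theorem 1 of [6] achieves relative error $\epsilon$ with $(\frac k2+1)(\log(\frac{2N}k+1)+1)$ buckets of $\log N+\log\log N$ bits each. Its updates take $O(1)$ amortized and $O(\log N)$ worst-case time, and its queries take $O(1)$ time. In section 2 we obtain the same error and time bounds with fewer than $(\frac k2+1)(\log\frac{2N}k+1)$ cells of $\lceil\log N\rceil$ bits each. Both structures use $O(1)$ further words. Our cell count assumes $N>k+2$; a smaller window can be stored outright.

In section 3 we prove the deterministic, Las Vegas, and Monte Carlo lower bounds of [6] for all integers $2\le k<N$. The other values of $k$ admitted in [6] are degenerate and are discussed at the end of that section. We do not treat the extensions in [6] to sums, norms, or variable window sizes.

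## 2. Algorithm for BASICCOUNTING.

Let $k$ be the least even integer with $k\ge1/\epsilon$, and put $h=\frac k2+1$. If $N\le2h$, we keep the window in a circular array of $N$ bits and count exactly. Assume therefore that $N>2h$. Let $J$ be the least integer with $N\le2^{J+1}h$, and let $h'=\lceil N/2^J\rceil$. Then
$$J\ge1,\qquad 2^Jh<N,\qquad h<h'\le2h.\tag{1}$$

Let $r$ be the number of 1's seen so far. The $n$th 1 of the stream has *rank* $n$ and *depth* $r-n+1$, so the most recent 1 has depth 1. Its *level* is the largest $j\le J$ such that $2^j$ divides $n$. We call a 1 of level $j$ *protected* while its depth is at most $2^{j+1}h$. Depths only grow, so protection, once lost, is never regained.

We keep a table $T$ with one row for each level. Rows $0,\dots,J-1$ have $h$ cells each, and row $J$ has $h'$ cells. Each row is filled cyclically: on arrival, the 1 of rank $n$ and level $j$ writes its arrival time modulo $N$ into the cell
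$$T(n)=\begin{cases}T\big[\,j,\ \lfloor n/2^{j+1}\rfloor\bmod h\,\big]&\text{if }j<J,\\[2pt] T\big[\,J,\ (n/2^J)\bmod h'\,\big]&\text{if }j=J.\end{cases}$$

FACT 1. *If the 1 of rank $n$ is active and protected, then $T(n)$ holds its arrival time modulo $N$.*

*Proof.* If its level is $j<J$, the next rank to use the same cell is $n+2^{j+1}h$, and protection means that $r<n+2^{j+1}h$. If its level is $J$, the next such rank is $n+2^Jh'\ge n+N$, and $r<n+N$ because the 1 is active. $\square$

**2.1. The approximation scheme.** Besides the table we keep a counter $C$, initially 0. We call the $C$ most recent 1's *counted*. The element arriving at time $t$ is processed as follows.

**Algorithm Insert.**

1. If $C>0$, let $q=r-C+1$ be the rank of the oldest counted 1, and let $j$ be its level. If $C>2^{j+1}h$ or $T(q)=t\bmod N$, decrement $C$.
2. If the new element is 1, increment $r$ and $C$, and set $T(r)\leftarrow t\bmod N$.

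The estimate is $(1+\frac1k)C$.

*Example 1.* Let $N=16$ and $k=2$, so that levels 0, 1, 2 are protected up to depths 4, 8, 16. On ten 1's followed by 0's, the true count $c$ and the counter $C$ evolve as follows.

| $t$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12–16 | 17 | 18 | 19 | 20 | 21 | 22 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $c$ | 5 | 6 | 7 | 8 | 9 | 10 | 10 | 10 | 9 | 8 | 7 | 6 | 5 | 4 |
| $C$ | 5 | 5 | 6 | 7 | 8 | 9 | 8 | 7 | 7 | 7 | 7 | 6 | 5 | 4 |

Ranks 1, 2, and 3 are given up early, at times 6, 11, and 12. The counter then waits at the protected rank 4 until it expires at time 20.

INVARIANT 1. *After every step, each counted 1 is active, and each active protected 1 is counted.*

*Proof.* This holds initially. Suppose that it holds after step $t-1$. The counted 1's then have distinct arrival times in $[t-N,t-1]$, so only the oldest of them can expire at time $t$. That 1 has depth $C$. If it is unprotected, step 1 drops it. If it is protected, then by Fact 1, step 1 drops it exactly when its arrival time is $t-N$. Hence no expired 1 stays counted, and a 1 is dropped only when it has expired or lost its protection, both of which are permanent. Step 2 counts the newly arrived 1, if there is one. $\square$

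LEMMA 1. *If $c=0$, then $C=0$. Otherwise, $(1-\frac1h)c<C\le c$.*

*Proof.* The first half of Invariant 1 gives $C\le c$. Suppose that $c>0$, and let $j\ge0$ be least with $c\le2^{j+1}h$. Then $j\le J$, and either $j=0$ or $c>2^jh$. In both cases $2^j\le c$ and $2^j-1<c/h$.

The $2^j$ oldest active 1's have consecutive ranks, so one of them has level at least $j$. Its depth is at most $c\le2^{j+1}h$, so it is protected. By Invariant 1 it is counted, and therefore so are all later 1's. Thus $c-C\le2^j-1<c/h$. $\square$

Since $(1+\frac1k)(1-\frac1h)=\frac{k+1}{k+2}>1-\frac1k$, the estimate has relative error at most $\frac1k\le\epsilon$. It remains to account for memory and time.

*Memory.* Put $y=h'/h$. By (1) we have $y\in(1,2]$, so $y\le1+\log y$. Also
$$2^Jy<\frac{N+2^J}h<\frac{N(h+1)}{h^2}<\frac N{h-1}=\frac{2N}k.$$
The number of cells is therefore $h(J+y)\le h(\log(2^Jy)+1)<h(\log\frac{2N}k+1)$. Outside the table, $C$ is at most $N$, and $t$ is needed only modulo $N$. The level and the cell of a rank depend only on its residue modulo $2^Jhh'<N^2$, so we store ranks modulo this number.

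*Time.* An update takes $O(1)$ operations, apart from finding the levels of $q$ and $r$. A level is a number of trailing zeros, capped at $J$. Repeated halving finds a level $j$ in $O(j+1)=O(\log N)$ time, and we do this only when $q$ or $r$ changes. Each of $q$ and $r$ runs through consecutive integers, and the levels of $1,\dots,n$ sum to less than $n/2+n/4+\cdots=n$. The amortized cost is thus $O(1)$. We have proved the following.

THEOREM 1. *Let $\epsilon>0$, let $k$ be the least even integer with $k\ge1/\epsilon$, and let $N>k+2$. Algorithm Insert solves* BASICCOUNTING *with relative error at most $\epsilon$. It stores fewer than $(\frac k2+1)(\log\frac{2N}k+1)$ cells of $\lceil\log N\rceil$ bits each, and $O(1)$ further words. A query takes $O(1)$ time, and an update takes $O(1)$ amortized and $O(\log N)$ worst-case time. If trailing zeros can be counted in unit time, an update takes $O(1)$ worst-case time.*

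## 3. Lower bounds.

In this section $k$ is any integer with $2\le k<N$. We call an estimate $z$ of a count $c$ *good* if $|z-c|<c/k$ or $z=c=0$. An algorithm with $s$ bits of memory has at most $2^s$ states, and it computes its estimates from its state. It may also consult the current time, and a random string if it is randomized, at no cost in memory. Put
$$\lambda=\log\frac Nk,\qquad m=\Big\lceil\frac{k\lambda}8\Big\rceil,\qquad \ell=\Big\lceil\frac\lambda2\Big\rceil,\qquad d=m\ell.$$

THEOREM 2. *For $2\le k<N$, a deterministic algorithm whose estimates are always good needs at least $d\ge\frac k{16}\log^2\frac Nk$ bits of memory.*

The plan is to encode $m$ numbers of $\ell$ bits each as the positions of $m$ runs of 1's. Each run is long enough that its expiry forces the estimate to change.

LEMMA 2. *Let $L=2^\ell$. There are streams $A_x$ of length $2N$, indexed by $x\in\{0,\dots,L-1\}^m$ and all ending in $N$ zeros, with the following property. For $1\le i\le m$ and $1\le u<L$, there are a time $t(i,u)\in(N,2N]$ and a threshold $\theta_i$, both independent of $x$, such that a good estimate for $A_x$ at time $t(i,u)$ exceeds $\theta_i$ if and only if $x_i\ge u$.*

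*Proof.* Let $\rho=\frac{k+1}{k-1}$. Define $c_0=0$, $c_1=1$, and $c_{i+1}=\lceil\rho c_i\rceil$ for $i\ge1$. Put $\theta_i=(1-\frac1k)c_i$, so that $\theta_i\ge(1+\frac1k)c_{i-1}$. Every good estimate of $c_i$ exceeds $\theta_i$, and no good estimate of $c_{i-1}$ does.

We first check that $Lc_m<N$. Since $\rho c_i$ is a multiple of $\frac1{k-1}$, rounding it up adds at most $\frac{k-2}{k-1}$. This gives $c_{i+1}+\frac{k-2}2\le\rho\,(c_i+\frac{k-2}2)$ for $i\ge1$, and hence $c_m\le\frac k2\rho^{m-1}$. For $k\ge2$ we have $\rho^k=(1+\frac1k)^k(1-\frac1k)^{-k}<4e<16$. As $m-1<k\lambda/8$, it follows that $c_m\le\frac k2\,2^{\lambda/2}$. Finally, $L<2\cdot2^{\lambda/2}$, so $Lc_m<k2^\lambda=N$.

Now let $w_i=c_i-c_{i-1}$, and define
$$B_i=0^{x_iw_i}\,1^{w_i}\,0^{(L-1-x_i)w_i},\qquad A_x=0^{N-Lc_m}\,B_mB_{m-1}\cdots B_1\,0^N.$$
Let $t(i,u)=2N-Lc_i+uw_i$. At this time, the expired elements are those before $B_i$ and the first $uw_i$ elements of $B_i$. The true count is then $c_i$ if $x_i\ge u$, and $c_{i-1}$ otherwise. $\square$

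*Proof of Theorem 2.* Let $x\ne x'$, say $x_i<x'_i$. By Lemma 2, the estimates for $A_x$ and $A_{x'}$ differ at time $t(i,x'_i)$. The two streams agree after time $N$, so the states at time $N$ must differ. Hence there are at least $L^m=2^d$ states. $\square$

The same streams serve for randomized algorithms. When we speak of expected memory we assume, as in the coding argument of [6], that states are stored in a prefix-free code.

THEOREM 3. *For $2\le k<N$, a Las Vegas algorithm whose estimates are always good uses at least $d$ bits of memory in expectation on some input.*

*Proof.* Once the random string is fixed, the $2^d$ streams $A_x$ lead to distinct states at time $N$. A prefix-free code with $2^d$ words has average length at least $d$ [5]. Now average over the random string. $\square$

For Monte Carlo algorithms, the failure probability may refer to the whole input, as in the proof in [6], or to a single estimate. We treat both cases. Write $H(\delta)$ for the binary entropy function.

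THEOREM 4. *Let $2\le k<N$ and $\delta<\frac12$, and consider a randomized algorithm with $s$ bits of memory.*

(a) *If on every input of length $2N$, with probability at least $1-\delta$, all the estimates are good, then $s\ge d$.*

(b) *If on every such input each single estimate is good with probability at least $1-\delta$, then $s\ge(1-H(\delta))\,d$.*

*Proof.* (a) Some fixed random string makes all estimates good on more than $2^{d-1}$ of the streams $A_x$. These streams lead to distinct states at time $N$, so $s>d-1$. Both $s$ and $d$ are integers.

(b) This is the standard argument for augmented indexing; see, e.g., [1]. Choose $x$ uniformly, and list its $d$ bits as $Y_1,\dots,Y_d$, writing each $x_i$ from its most significant bit down. Let $R$ be the random string and $S$ the state at time $N$. Given $Y_1,\dots,Y_{p-1}$, the bit $Y_p$ is the answer to a known comparison $x_i\ge u$. By Lemma 2 we can guess it from $S$ and $R$, with error probability at most $\delta$, by feeding the algorithm 0's until time $t(i,u)$. Fano's inequality [5] says that a bit which can be guessed with error probability at most $\delta\le\frac12$ has conditional entropy at most $H(\delta)$. The chain rule now gives
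$$d-s\le H(x\mid S,R)=\sum_{p=1}^dH(Y_p\mid Y_1,\dots,Y_{p-1},S,R)\le d\,H(\delta).\qquad\square$$

The Monte Carlo bound stated in [6] is $\frac k{64}\lambda^2-\log(1-\delta)$, which is less than $\frac d4+1$. Part (a) implies it when $d\ge2$. When $d=1$, the argument of (a), applied to the $N+1\ge4$ windows containing at most one 1, gives $s\ge2$, which again suffices.

The lower bounds in [6] are stated for integers $k\le4\sqrt N$, a range with two cases outside ours. The case $k=1$ has to be excluded: reporting 1 whenever the window contains a 1, and 0 otherwise, gives relative error less than 1 with $O(\log N)$ bits. In the case $N\le k\le4\sqrt N$ we have $N\le16$, and $\frac k{16}\log^2\frac Nk$ is at most one bit.

## 4. Conclusion.

The upper bound of [6] for BASICCOUNTING follows from a counter, an array that is only overwritten, and one invariant. The argument uses the fact that at most one 1 expires per step, so that one decrement per step keeps pace with the window. This fails for sums of large integers, where a single expiry can remove many units at once. We leave open whether an equally short rule gives the bounds of [6] for that problem.
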